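# Certifying State-Dependent Reach-Avoid Bounds with the Optimal Number of Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator-based certificate is paid for in rollouts. Reach-Avoid Probability Certification (RAPC) certifies, with confidence $1-\delta$, that a learned function $q$ exceeds a policy's success probability $p$ on at most an $\epsilon$ fraction of starts. It freezes $q$ and spends the same effort at every sampled start. We give a sequential certificate that holds at all times and for all $q$ at once, including candidates fitted to the validation data, and that contains the RAPC theorem as a special case. We then determine the cost of certification, including its leading constant. For every instance with a nonatomic start distribution, and every cap on the rollouts per start, a water-filling equation defines a rate $\rho$. A sound verifier that certifies the instance needs $\log(1/\delta)/\rho$ rollouts in expectation, and a verifier that does not know $p$ attains this as $\delta\to0$. No margin or smoothness is assumed. Under a positive margin, we also obtain the optimal constant in closed form for fixed $\delta$ and $\epsilon\to0$. Verifiers that treat starts as anonymous coins, including RAPC and the optimal algorithms for coin mixtures, can be worse by an unbounded factor.

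## 1 Introduction

Some starting states are much easier to vouch for than others. Where a policy's success probability is far above a proposed lower bound, a few rollouts give strong evidence. Where the two nearly agree, it may be cheaper to count the start as a violation than to examine it. An efficient certificate has to exploit both facts.

Existing tools do so only in part. Theorem 1 of Anonymous (2026) proves that RAPC is valid: it freezes a candidate, runs $M$ rollouts at each of $N$ fresh starts, and applies two nested binomial tests. Every revised candidate needs new data and a new share of $\delta$, and the theorem does not say how many rollouts are necessary. Algorithms for populations of coins sample adaptively and have optimal rates (Lee & Valiant, 2021; Wang et al., 2026), but they do not see which coin they hold. A verifier does see the start, so it can learn where the hard starts lie.

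The obstacle is that nothing learned about $p$ can be trusted pointwise. Violations may be scattered finely through a region that looks safe. We measure how much violating mass can be hidden at a start when each rollout may reveal at most $r$ nats of information. The optimal rate is the value of $r$ at which the total hidden mass reaches $\epsilon$. Scattering violations gives the lower bound, and convex duality turns the same quantity into a matching test.

**Contributions.**

- A certificate valid simultaneously over all candidates and sample sizes, in which only a change of policy uses error budget (Theorem 1). It implies the RAPC theorem (Proposition 1).
- The optimal expected number of rollouts as $\delta\to0$, for every instance and every cap on rollouts per start (Theorem 2).
- Explicit upper and lower bounds on the optimal cost at every $\epsilon$ and $\delta$ (Proposition 4), and its exact constant as $\epsilon\to0$ (Theorem 3).
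- Unbounded separations from all verifiers that ignore the identity of the start (Proposition 5).

## 2 Related Work

**Populations of coins.** Lee & Valiant (2021) give the closest complexity result. If all biases are at least $\gamma$ away from $1/2$, estimating the fraction $v$ on one side to accuracy $\xi$ takes $\Theta(v\xi^{-2}\gamma^{-2}\log(1/\delta))$ flips. We borrow their ideas of leaving unsuspicious coins early and reducing adaptive lower bounds to single coins. Lin et al. (2026) handle interleaved sampling by a conditioning argument like ours. Wang et al. (2026) obtain minimax rates under margin conditions. Nested simulation (Broadie et al., 2011; Giles & Haji-Ali, 2019) and infinite-armed bandits (Gong & Sellke, 2023) pose related allocation problems. These guarantees do not exploit what can be learned from an observed state.

**Distribution-free inference.** Barber (2020) shows that one label per input cannot give shrinking intervals for a conditional probability. Our scattered alternatives follow the idea of that argument. Repeated labels remove the obstruction (Lee & Barber, 2021; Johnson et al., 2024). Proposition 2 is an online version of their paired-label bound, included to illustrate Theorem 1.

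**Sequential testing.** We use testing by betting (Ville, 1939; Waudby-Smith & Ramdas, 2024), reverse information projections (Grünwald et al., 2024), and the max–min view of sequential design (Chernoff, 1959; Garivier & Kaufmann, 2016). Xu et al. (2024) use covariates to choose which labels to buy when one label reveals the loss; our violation indicator is never observed. The constant $L$ in Section 5 is the $L$-number of Lorden (1977), and the rule for leaving a start that attains it is the reset rule of quickest search (Lai et al., 2011). To our knowledge, the water-filling characterization and the optimal certification costs are new.

## 3 Problem Setup

We keep the model of Anonymous (2026). A policy, a horizon, and target and failure sets determine a measurable success function $p:\mathcal X\to[0,1]$. A rollout from $x$ returns an independent Bernoulli$(p(x))$ *label*. For a start distribution $\mu$ and a measurable candidate $q:\mathcal X\to[0,1]$, the violation mass is
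$$V(p,q)=\mu\{x:p(x)<q(x)\}.$$
The goal is to certify $V(p,q)\le\epsilon$ with error probability at most $\delta$, where $\epsilon,\delta\in(0,1)$.

**Cost.** As in RAPC, $\mu$ is an input. We allow sampling from $\mu$ and integrating known functions against it, and charge only for rollouts.

**Notation.** Write $\ell=\log(1/\delta)$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. Under $P_\theta$, the labels $Y_1,Y_2,\dots$ are iid Bernoulli$(\theta)$, with running mean $\bar Y_n$. For a law $\nu$ on $[0,1]$, put $P_\nu=\int P_\theta\,\nu(d\theta)$. The *record* $\omega$ of a stopping rule is the string of labels it has seen when it stops, and $P_\theta(\omega)$ is the probability that the labels begin with $\omega$. The point mass at $\theta$ is $\mathsf D_\theta$.

## 4 One Certificate for All Candidates

### 4.1 Sequential Checks

A *check* measurably assigns to each start $x$ a stopping rule $\tau(x)\ge0$, possibly randomized, and a payoff $e(x,\omega)\ge0$. The payoff of each check is bounded, and it is zero if the rule never stops. The *response* of the check is the known function
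$$\psi(x,\theta)=\mathbb E_\theta[e(x,\omega)].$$

**Assumption 1 (Sequential rollout access).** Round $t$ begins by choosing a policy, with success function $p_t$, and a level $\delta_t\in(0,1)$ from the past. Each step of the round chooses a check from the past, draws a fresh start from $\mu$, and runs the check on fresh independent rollouts of that policy. Arbitrary learning may take place between steps.

### 4.2 Controlling Error across Candidates, Times, and Rounds

After $n$ steps of round $t$, let $e_1,\dots,e_n$ be the realized payoffs and $\bar\psi_n$ the average of the responses. Set $b_n=(\delta_t\prod_{i\le n}e_i)^{1/n}$ and
$$U_{t,n}(q)=\inf_{\lambda>0}\frac1\lambda\Big\{\int\sup_{\theta\in[0,1]}\big[\bar\psi_n(x,\theta)+\lambda\mathbf 1\{\theta<q(x)\}\big]\mu(dx)-b_n\Big\}.\tag{1}$$

**Theorem 1 (Simultaneous coverage).** *Under Assumption 1, suppose $\sum_t\delta_t\le\delta$ almost surely. With probability at least $1-\delta$,*
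$$V(p_t,q)\le U_{t,n}(q)\quad\text{for every round }t,\text{ every step }n,\text{ and every measurable }q.$$

*Proof sketch.* One martingale per round yields the single inequality $\int\bar\psi_n(x,p_t(x))\,d\mu\ge b_n$. The bound for each $q$ follows from it deterministically (Appendix A).

### 4.3 Recovering the Batch Test and Removing the Data Split

Call a check *admissible* for $(q,\epsilon)$, with multiplier $\lambda\ge0$, if
$$\int\sup_\theta\big[\psi(x,\theta)+\lambda\mathbf 1\{\theta<q(x)\}\big]\,d\mu\le1+\lambda\epsilon.\tag{2}$$

**Lemma 1 (Acceptance rule).** *If the first $n$ checks of round $t$ are admissible, their multipliers are not all zero, and $\prod_{i\le n}e_i\ge1/\delta_t$, then $U_{t,n}(q)\le\epsilon$.*

**Proposition 1 (RAPC is a special case).** *For any RAPC parameters $N,M,\beta,\delta_t$, there are checks using the same rollouts such that $U_{t,N}(q)\le\epsilon$ whenever RAPC accepts $q$.*

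Theorem 1 also lets the same data serve for training and certification. Consider one round with $\delta_1=\delta$, and fix $n\ge4\ell$. Let $u_i:\mathcal X\to[0,1]$ be any predictor trained on the data before step $i$. Take two rollouts at $x_i$ and set $D_i=(Y_{i1}-u_i(x_i))(Y_{i2}-u_i(x_i))$. Let $\bar u$ and $\bar D$ be averages over $i\le n$.

**Proposition 2 (Certification on the training data).** *With payoffs $e_i=1-\sqrt{\ell/n}\,D_i$, every $q$ and $\gamma>0$ satisfy*
$$U_{1,n}(q)\le\mu\{q>(\bar u-\gamma)_+\}+\big(\bar D+2\sqrt{\ell/n}\big)/\gamma^2.$$

The conditional mean of $D_i$ is $\int(u_i-p)^2d\mu$. A consistent learner therefore yields certified bounds that converge to $p$ with two rollouts per start. In contrast, an RAPC local check supports no value above $\beta^{1/M}$.

## 5 The Optimal Number of Rollouts

Fix $q$ and $\epsilon$. From now on, $\mathcal X$ is standard Borel and $\mu$ is nonatomic. We assume $\mu\{q>0\}>\epsilon$, since otherwise $q$ is valid without data.

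A *verifier* uses a random seed and past labels to choose the next start, to accept, or to give up. It may query any state and return to earlier ones. It has *cap* $m\in\{1,2,\dots,\infty\}$ if it takes at most $m$ rollouts from each state. It is *$\delta$-sound* if it accepts with probability at most $\delta$ under every measurable $p'$ with $V(p',q)>\epsilon$. Let $T$ be its total number of rollouts.

### 5.1 How Much Violation a Start Can Hide

Let $\mathcal R_m$ be the set of bounded deterministic stopping rules with $1\le\tau\le m$. For a number $p\in[0,1]$, let $K_\tau(p,\nu)$ be the relative entropy of the law of the record under $P_p$ with respect to its law under $P_\nu$. For numbers $q\in(0,1]$ and $r>0$, define
$$I_m(p,\nu)=\sup_{\tau\in\mathcal R_m}\frac{K_\tau(p,\nu)}{\mathbb E_p\tau},\qquad W_m(r;p,q)=\sup\{\nu([0,q]):I_m(p,\nu)\le r\}.$$
Set $W_m(r;p,0)=0$. Thus $W_m$ is the largest violating mass that leaks at most $r$ nats per rollout, whatever rule is used. For functions $p$ and $q$, define
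$$\boxed{\Phi_m(r)=\int W_m(r;p(x),q(x))\,\mu(dx),\qquad\rho_m=\inf\{r>0:\Phi_m(r)>\epsilon\}.}\tag{3}$$

### 5.2 Matching Lower and Upper Bounds

**Theorem 2 (Exact cost of certification).** *Fix $\mu,q,\epsilon$, and $m$.*

*(i) Let $\delta\in(0,1)$. If a $\delta$-sound verifier with cap $m$ accepts under $p$ with probability $\alpha>\delta$, then $\rho_m>0$ and*
$$\mathbb E_pT\ge\mathrm{kl}(\alpha,\delta)/\rho_m.$$
*For $\alpha=1$, the right side is $\log(1/\delta)/\rho_m$.*

*(ii) There is a family of $\delta$-sound verifiers with cap $m$, not depending on $p$, with the following property. For every measurable $p$ with $\rho_m>0$, they accept almost surely once $\delta$ is small enough, and*
$$\lim_{\delta\to0}\frac{\mathbb E_pT}{\log(1/\delta)}=\frac1{\rho_m}.$$

The verifiers in (ii) accept through Lemma 1, so they also supply the simultaneous guarantee of Theorem 1. The bound in (i) applies even to verifiers designed for this particular $p$ and $q$. To first order, neither simultaneous coverage nor ignorance of $p$ costs anything.

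*Proof sketch.* For $r>\rho_m$, we scatter violations of total mass above $\epsilon$ so that no start leaks more than $r$ nats per rollout. For $r<\rho_m$, duality gives local checks that earn more than $r$ nats per rollout. Running each with probability inversely proportional to its multiplier produces one admissible check, which a pilot sample can find (Appendix B).

To evaluate the rate, define for numbers $0<q<p\le1$
$$L(p,q)=\exp\Big(-\sum_{n\ge1}\frac1n\sum_{j=0}^n\binom nj\min\{p^j(1-p)^{n-j},\,q^j(1-q)^{n-j}\}\Big).\tag{4}$$
On $\{q>0\}$, let $d(x)=\mathrm{kl}(p(x),q(x))$ and $L(x)=L(p(x),q(x))$ where $p>q$, and let both be zero where $p\le q$. For $f\ge0$, with $r/0=\infty$, put
$$\rho[f]=\inf\Big\{r>0:\int_{q>0}\min\{1,r/f\}\,d\mu>\epsilon\Big\}.$$

**Proposition 3 (Evaluating the rate).**

*(a) $\rho[L]\le\rho_\infty\le\rho[d]$. Where $p>q>0$, we have $L\ge\sqrt{q/p}\;d$ and $L\ge(p-q)^2/2$.*

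*(b) For every $m\ge2$, $\rho_m>0$ if and only if $\mu\{p\le q,\ q>0\}<\epsilon$.*

*(c) $\rho_1>0$ if and only if $\mu\{p\le q,\ q>0\}+\int_{p>q>0}\frac{1-p}{1-q}\,d\mu<\epsilon$.*

Two rollouts per start thus certify everything that can be certified at all. A larger cap changes only the cost.

### 5.3 An Explicit Verifier for Any Confidence Level

Call a stopping rule *monotone* if turning a failure into a success never delays it. The *ladder verifier* takes three inputs:

- a set $A\subseteq\{q>0\}$ with $\epsilon'=\epsilon-\mu(\{q>0\}\setminus A)>0$;
- a monotone rule $\tau(x)$ for each $x\in A$;
- numbers $s(x)\le P_{q(x)}(\tau(x)=\infty)$ with $\inf_As>0$.

It picks $0<\sigma\le\inf_As$ so that $N=\ell/(\sigma\epsilon')$ is an integer, and draws $N$ starts. At each start $x\in A$, it runs $\tau(x)$ with probability $\sigma/s(x)$. It accepts if all these runs end. Giving up at any budget preserves soundness.

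The rules we use are $\tau_\kappa=\min\{n\ge1:\bar Y_n\ge\kappa\}$. For a prediction $u>q$, take
$$\kappa(u,q)=\log\frac{1-q}{1-u}\Big/\log\frac{u(1-q)}{q(1-u)},\qquad\kappa(1,q)=1.$$
This rule leaves a start as soon as its record is at least as likely under $u$ as under $q$.

**Proposition 4 (Finite-sample cost).** *The ladder verifier is $\delta$-sound, and*
$$\mathbb E_pT\le\frac{\ell}{\epsilon'}\int_A\frac{\mathbb E_{p(x)}\tau(x)}{s(x)}\,d\mu.\tag{5}$$
*It accepts almost surely if this is finite. If $q<u\le p$ on $A$, $\tau=\tau_{\kappa(u,q)}$, and $s=P_q(\tau=\infty)$, then the integrand is at most $1/L(u,q)$. Moreover, let $T^*$ be the infimum of $\mathbb E_pT$ over uncapped $\delta$-sound verifiers that accept almost surely under $p$. For all $\epsilon$ and $\delta$,*
$$\ell/\rho[d]\le T^*\le\ell/\rho[L].\tag{6}$$

By Proposition 3(a), the two sides of (6) differ by a factor of at most $\sup\sqrt{p/q}$, taken over $\{p>q>0\}$. For small $\epsilon$, the right side is exact and can be approached without knowing $p$.

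**Theorem 3 (Closed form at fixed confidence).** *Fix $\delta$ and $\gamma>0$. Suppose $\gamma\le q\le p-\gamma$ everywhere, and let $J=\int d\mu/L$. As $\epsilon\to0$,*
$$T^*=(1+o(1))\,\frac{J\log(1/\delta)}{\epsilon}.$$
*For each $\eta>0$, there are $\delta$-sound verifiers that depend on $\gamma$ and $\eta$ but not on $p$, and that for every such $p$ accept almost surely with $\mathbb E_pT\le(1+\eta+o(1))J\ell/\epsilon$.*

Appendix C proves Propositions 3 and 4 and Theorem 3.

## 6 Comparisons and Examples

**What the state adds.** Call a verifier *state-blind* if its starts are iid from $\mu$ and it sees only $q(x)$ and the labels at each one. For a given candidate, the RAPC test is state-blind. So is any algorithm for an anonymous population of coins.

**Proposition 5 (Separations).** *Let $\mu$ be uniform on $[0,1]$ and $q\equiv1/2$.*

*(a) Let $0<\xi<\epsilon$ and $p(x)=\mathbf 1\{x\ge\epsilon-\xi\}$. Then $1/\rho_1\le2/\xi$. Every $\delta$-sound state-blind verifier that accepts with probability $\alpha>\delta$ has $\mathbb E_pT\ge\mathrm{kl}(\alpha,\delta)\,\epsilon(1-\epsilon)/\xi^2$.*

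*(b) For every finite $m$, there is $p\ge3/4$ such that, for all small $\epsilon$, no $\delta$-sound state-blind verifier with cap $m$ accepts with probability above $\delta$. Yet $\rho_2>0$.*

The saving in (a) holds throughout the model of Lee & Valiant (2021). If $V=\epsilon-\xi\ge\epsilon/2$ and the valid starts have margin $\gamma$, Proposition 3(a) gives $\rho_\infty\ge\xi\gamma^2/2$. As $\delta\to0$, our cost is therefore at most $(2+o(1))\ell/(\xi\gamma^2)$, against order $\epsilon\ell/(\xi^2\gamma^2)$ for their estimator.

**A numerical illustration.** Take $p\equiv0.995$ and $q\equiv0.94$, the averages that Anonymous (2026) reports on PointGoal, with $\epsilon=0.01$ and $\delta=0.005$. Then (6) gives $11{,}999\le T^*\le12{,}346$. The reported RAPC batch uses $10^7$ rollouts, and at $\beta=10^{-3}$ its necessary conditions alone require $528\cdot112=59{,}136$. This is a calculation for a constant instance, not a rerun of that experiment.

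## 7 Discussion and Conclusion

Candidates need not be frozen before validation, and (3) gives the price of certifying one. Several limits remain. The lower bounds concern verifiers that use success labels and are sound for every measurable $p$; known structure in the dynamics could reduce the cost. We count rollouts rather than transitions or computation, and the verifier of Theorem 2(ii) is not designed to be computationally efficient. The $o(1)$ terms depend on $p$, and we claim no uniform rate for them. A new policy still needs its own share of $\delta$. We report no experiments.

## A Proofs for the Certificate

**Proof of Theorem 1.** A response is a sum of nonnegative polynomials in $\theta$. The bracket in (1) is therefore lower semicontinuous in $\theta$. Its supremum can be taken over rationals, so it is measurable in $x$.

Condition on the history at the start of round $t$. Given the past, $e_i$ has mean $a_i=\int\psi_i(x,p_t(x))\,d\mu$. With $0/0=0$, the product $\prod_{i\le n}e_i/a_i$, held constant after the round ends, is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches $1/\delta_t$ with conditional probability at most $\delta_t$. Taking expectations and summing over rounds bounds the probability of any such event by $\delta$.

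Outside these events, the arithmetic–geometric mean inequality gives, for all $t$ and $n$,
$$b_n\le\Big(\prod_{i\le n}a_i\Big)^{1/n}\le\int\bar\psi_n(x,p_t(x))\,d\mu.$$
For any $q$ and $\lambda>0$, add $\lambda V(p_t,q)$ to both sides and bound the integrand by its supremum over $\theta$. Rearranging gives the claim. □

**Proof of Lemma 1.** Let $\bar\lambda>0$ be the average multiplier. The supremum of an average is at most the average of the suprema, so the integral in (1) at $\bar\lambda$ is at most $1+\bar\lambda\epsilon$. Also $b_n\ge1$. □

**Proof of Proposition 1.** RAPC computes a Clopper–Pearson rejection indicator $Z_i$ from $M$ rollouts at $x_i$. By the coverage of that limit, $P_\theta(Z_i=1)\ge1-\beta$ whenever $\theta<q(x_i)$. Put $a=(1-\beta)\epsilon$ and $K_i=\sum_{j\le i}Z_j$. RAPC accepts when $K_N\le k_*$, where $\Pr\{\mathrm{Bin}(N,a)\le k_*\}\le\delta_t$. We may assume $k_*\ge0$.

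Let $F_i(k)=\Pr\{\mathrm{Bin}(N-i,a)\le k_*-k\}$. Pay $e_i=F_i(K_i)/F_{i-1}(K_{i-1})$, and end the round if a payoff is zero. Since $F_{i-1}(k)=(1-a)F_i(k)+aF_i(k+1)$, we have $e_i=1+c_i(a-Z_i)$ with
$$c_i=\frac{F_i(K_{i-1})-F_i(K_{i-1}+1)}{F_{i-1}(K_{i-1})}\ge0.$$
Hence (2) holds with $\lambda_i=(1-\beta)c_i$. On acceptance, $\prod_ie_i=1/F_0(0)\ge1/\delta_t>1$. In particular some $c_i$ is positive, and Lemma 1 applies. □

**Proof of Proposition 2.** Let $a=\sqrt{\ell/n}\le1/2$. The responses are $1-a(\theta-u_i(x))^2$, so $\bar\psi_n\le1-a(\theta-\bar u(x))^2$. Take $\lambda=a\gamma^2$. The supremum in (1) is at most $1$ where $q\le(\bar u-\gamma)_+$, and at most $1+\lambda$ elsewhere. Since $|D_i|\le1$ and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$b_n\ge1+\log b_n\ge1-a\bar D-2a^2.$$
Substituting into (1) gives the bound. □

## B Proof of Theorem 2

We drop the subscript $m$. Identify $\mathcal X$ with a Borel subset of $[0,1)$, and let $\mathcal P_k$ be its dyadic partition into at most $2^k$ cells. Laws on $[0,1]$ carry the weak topology, in which they form a compact set.

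### B.1 Properties of the Hidden Mass

Each $K_\tau$ is the relative entropy of two finite probability vectors that depend continuously on $(p,\nu)$. So $K_\tau$ and $I$ are jointly lower semicontinuous, and they are convex in $\nu$. The map $(\nu,q)\mapsto\nu([0,q])$ is upper semicontinuous. By compactness, $W(r;\cdot,\cdot)$ is upper semicontinuous on $\{q>0\}$, and hence measurable. Convexity of $I$ makes $W$ and $\Phi$ concave in $r$. Both are nondecreasing.

If $p\le q$ and $q>0$, then $\nu=\mathsf D_p$ shows that $W=1$. If $0<q<p$, let $\nu_w=(1-w)\mathsf D_p+w\mathsf D_q$. Convexity and Wald's identity give $K_\tau(p,\nu_w)\le w\,\mathrm{kl}(p,q)\,\mathbb E_p\tau$. Therefore
$$W(r;p,q)\ge\min\{1,r/\mathrm{kl}(p,q)\}.\tag{7}$$
It follows that $\Phi(r)\to\mu\{q>0\}>\epsilon$ as $r\to\infty$, so $\rho<\infty$. Moreover,
$$\Phi(r)<\epsilon\quad\text{for }0<r<\rho.\tag{8}$$
Indeed, take $r<r'<\rho<r''$. Then $\Phi(r')\le\epsilon<\Phi(r'')$, and concavity rules out $\Phi(r)\ge\epsilon$.

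### B.2 The Lower Bound

Fix $\rho<r_0<r$, so that $\Phi(r_0)>\epsilon$.

**Step 1: choosing the hidden laws measurably.** Fix numbers $p$ and $q>0$, a law $\nu$, and $z\in(0,1)$. Choose an integer $j$ with $1/j<(1-z)q$. Move each $\theta$ to the least multiple $\theta'$ of $1/j$ with $\theta'\ge z\theta$. Then $1-\theta'\ge z(1-\theta)$, and $\theta\le q$ implies $\theta'<q$. Replace the resulting weights by rational probabilities that are at least $z$ times as large. The new law $\nu'$ satisfies $P_{\nu'}(\omega)\ge z^{|\omega|+1}P_\nu(\omega)$. Since records are nonempty,
$$I(p,\nu')\le I(p,\nu)+2\log(1/z),\qquad\nu'([0,q))\ge z\,\nu([0,q]).$$

Enumerate the finitely supported laws with rational atoms and weights, and fix $0<\eta<\Phi(r_0)-\epsilon$. Where $q(x)>0$, let $\nu_x$ be the first of them with
$$I(p(x),\nu_x)\le r,\qquad\nu_x([0,q(x)))\ge W(r_0;p(x),q(x))-\eta.$$
It exists by the construction above, with $z$ close to one. Where $q(x)=0$, put $\nu_x=\mathsf D_{p(x)}$. This kernel is measurable, and $v:=\int\nu_x([0,q(x)))\,d\mu>\epsilon$.

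**Step 2: soundness against scattered violations.** Let $Q$ be the law of the run when each distinct queried state $x$ receives an independent success probability drawn from $\nu_x$. Let $A_n$ be the event of acceptance after at most $n$ rollouts. We claim that $Q(A_n)\le\delta$.

Attach independent uniform variables to the cells of $\mathcal P_k$. Let $p_k(x)$ be the quantile function of $\nu_x$ evaluated at the variable of the cell containing $x$. Each realization of $p_k$ is measurable. The mass $V(p_k,q)$ is a sum of independent contributions from the cells. Its mean is $v$, and its variance is at most $\sum_{C\in\mathcal P_k}\mu(C)^2$, which tends to zero because $\mu$ is nonatomic. By soundness, the law $Q_k$ of the run averaged over $p_k$ satisfies $Q_k(A_n)\le\delta+o(1)$.

Let $G_k$ be the event that distinct states among the first $n$ queries lie in distinct cells. Given the seed, a label sequence in $G_k$ has the same probability under $Q$ and $Q_k$. So $Q(A_n\cap G_k)\le\delta+o(1)$. The events $G_k$ increase to the sure event, which proves the claim.

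**Step 3: the information bound.** Truncate the run after $n$ rollouts. Let $x_i$ be the $i$th distinct state queried and $\omega_i$ its record. The log-likelihood ratio of the seed and labels, under $p$ against $Q$, is
$$\sum_{i\le n}\log\frac{P_{p(x_i)}(\omega_i)}{P_{\nu_{x_i}}(\omega_i)},$$
where unvisited indices contribute zero.

Under $p$, generate the labels of the $i$th state by comparing its own tape of iid uniforms with $p(x_i)$. Condition on the seed and on all tapes except the $i$th. This determines whether an $i$th state is visited and which state it is. If it is visited, the decision to request another label there depends only on its earlier labels. So $|\omega_i|$ is a rule $\tau\in\mathcal R_m$.

The $i$th term thus has conditional mean $K_\tau(p(x_i),\nu_{x_i})\le r\,\mathbb E_{p(x_i)}\tau$. Its negative part has mean at most one, so we may sum expectations. The total relative entropy is at most $r\,\mathbb E_p[T\wedge n]$.

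For large $n$, we have $\Pr_p(A_n)>\delta\ge Q(A_n)$. Data processing then gives
$$0<\mathrm{kl}(\Pr\nolimits_p(A_n),\delta)\le r\,\mathbb E_p[T\wedge n].$$
Letting $r\downarrow\rho$ shows that $\rho>0$. Letting $n\to\infty$ afterwards proves (i). □

### B.3 From Hidden Mass to a Local Check

**Lemma 2 (Local duality).** *Let $p\in[0,1]$ and $q\in(0,1]$ be numbers, and let $W(r;p,q)<w<1$. There are a finite mixture $\tau$ of rules in $\mathcal R_m$, a strictly positive payoff $e$, and $\lambda>0$ such that*
$$\mathbb E_\theta e\le1+\lambda(w-\mathbf 1\{\theta\le q\})\ \text{ for all }\theta,\qquad\mathbb E_p\log e>r\,\mathbb E_p\tau.$$

*Proof.* The set $\mathcal N=\{\nu:\nu([0,q])\ge w\}$ is convex and compact. Put $f_\tau(\nu)=K_\tau(p,\nu)-r\,\mathbb E_p\tau$. Because $w>W$, the open sets $\{f_\tau>0\}$ cover $\mathcal N$. Compactness and lower semicontinuity give finitely many rules $\tau_j$ and some $\eta>0$ with $\max_jf_{\tau_j}\ge\eta$ on $\mathcal N$.

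Let $\mathcal N^\circ$ consist of the laws in $\mathcal N$ that give every string positive probability. It is convex and contains $\mathsf D_{q/2}$. The set of vectors that dominate $(f_{\tau_j}(\nu))_j$ for some $\nu\in\mathcal N^\circ$ is convex and misses the open orthant $\{y:\max_jy_j<\eta\}$. A separating hyperplane gives a probability vector $(\alpha_j)$ with $\sum_j\alpha_jf_{\tau_j}\ge\eta$ on $\mathcal N^\circ$. Discard the rules with zero weight. By convexity, mixing any $\nu\in\mathcal N$ with a vanishing amount of $\mathsf D_{q/2}$ extends the inequality to $\mathcal N$.

Let $\tau$ use $\tau_j$ with probability $\alpha_j$. With $\omega$ its record,
$$\sum_j\alpha_jK_{\tau_j}(p,\nu)=\mathbb E_p\log\frac{P_p(\omega)}{P_\nu(\omega)}.$$
Let $\nu^*$ minimize this over $\mathcal N$; the minimum is finite. Put $e=P_p/P_{\nu^*}$ on records that are possible under $p$, and $e=0$ on the others. Then $\mathbb E_p\log e\ge r\,\mathbb E_p\tau+\eta$. The derivative of the objective from $\nu^*$ toward $\nu\in\mathcal N$ equals $1-\mathbb E_\nu e$. So $\mathbb E_\nu e\le1$ throughout $\mathcal N$.

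Let $a=\max_\theta\mathbb E_\theta e$ and $b=\max_{\theta\le q}\mathbb E_\theta e$. A two-point law in $\mathcal N$ gives $wb+(1-w)a\le1$, and Jensen's inequality gives $a\ge\mathbb E_pe>1$. Hence $\lambda=a-b$ is positive, $a\le1+\lambda w$, and $b\le1+\lambda(w-1)$. Finally, replace $(e,\lambda)$ by $((1-z)e+z,\,(1-z)\lambda)$ for small $z>0$. This makes the payoff positive and preserves both conclusions. □

### B.4 Joining the Local Checks

Let $\mathcal D_k$ be the set of checks that:

- are admissible with a positive multiplier;
- depend on $x$ only through its cell in $\mathcal P_k$;
- use at most $\min\{k,m\}$ rollouts, and use at least one with probability at least $1/k$;
- have payoffs in $[1/k,k]$.

These sets do not depend on $p$. They are nonempty for $k\ge2$, since one rollout with constant payoff $1/2$ is admissible with $\lambda=1/2$. For a check $D$ run under $p$ at a start drawn from $\mu$, write $G(D)=\mathbb E\log e$ and $C(D)=\mathbb E\tau$.

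**Lemma 3.** *If $0<r<\rho$, then for all large $k$ some $D\in\mathcal D_k$ has $G(D)>rC(D)$.*

*Proof.* By (8), choose $\eta>0$ with $\Phi(r)+3\eta<\epsilon$. Write $W(x)=W(r;p(x),q(x))$. For a local triple $\Gamma=(\tau,e,\lambda)$, define
$$h_\Gamma(x)=\sup_\theta\Big[\frac{\mathbb E_\theta e-1}{\lambda}+\mathbf 1\{\theta<q(x)\}\Big],\qquad g_\Gamma(x)=\frac{\mathbb E_{p(x)}[\log e-r\tau]}{\lambda}.$$
The empty triple $(0,1,1)$ has $h=\mathbf 1\{q>0\}$ and $g=0$.

Let $S=\{q>0,\ W<1-\eta\}$. It has positive mass, since otherwise $\Phi(r)\ge\mu\{q>0\}-\eta>\epsilon-\eta$. Off $S$, the empty triple has $h\le W+\eta$.

At $x\in S$, apply Lemma 2 with $w=W(x)+\eta$. Both $h$ and $g$ are continuous in the finitely many mixture weights, payoffs, and multiplier. So some triple with rational parameters has $h(x)<W(x)+2\eta$ and $g(x)>0$. Enumerate the rational triples and assign to $x$ the first one with this property.

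Keep a finite initial part of the enumeration that covers all of $S$ except a set of mass less than $\min\{\eta,\mu(S)\}$. Assign the empty triple everywhere else. The resulting measurable assignment $x\mapsto\Gamma(x)$ satisfies
$$\int h_{\Gamma(x)}(x)\,d\mu<\epsilon,\qquad\int g_{\Gamma(x)}(x)\,d\mu>0.\tag{9}$$
Only finitely many triples occur, so their functions $h$ and $g$ are uniformly bounded. Changing the assignment on a set of arbitrarily small mass makes it constant on the cells of some $\mathcal P_k$, and preserves (9).

Let $\lambda_0$ be the least multiplier used. At $x$, run $\Gamma(x)$ with probability $\lambda_0/\lambda_{\Gamma(x)}$. Otherwise take no rollout and pay one. With multiplier $\lambda_0$, the left side of (2) equals $1+\lambda_0\int h\,d\mu$. Also $G-rC=\lambda_0\int g\,d\mu$. By (9), this check is admissible and has $G>rC$. It belongs to $\mathcal D_k$ for all large $k$. □

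### B.5 Learning the Check

Set $k=\max\{2,\lfloor(\log_2\ell)/6\rfloor\}$. The verifier repeats independent epochs, each with two stages.

1. Draw $16^k$ pilot starts and take $\min\{k,m\}$ rollouts at each. Form the empirical law of the pair (cell, label string). Compute the plug-in values $\hat G$ and $\hat C$, and choose $\hat D\in\mathcal D_k$ that maximizes $\hat G/\max\{\hat C,1/k\}$ to within $1/k$.
2. Run $\hat D$ at $32^k$ fresh starts.

The pilot has finitely many outcomes, so the choice is measurable. The verifier accepts at the end of the first epoch at which the sum of all second-stage log-payoffs is at least $\ell$. Theorem 1 and Lemma 1 give soundness, with the pilots counted as learning. The sampled starts are almost surely distinct, so the cap is respected.

Let $\zeta$ be the $\ell_1$ error of the empirical law. There are at most $4^k$ pairs, so $\mathbb E\zeta\le\sqrt{4^k/16^k}=2^{-k}$. Both $G$ and $C$ are means of functions of the pair bounded by $k$, and $C\ge1/k$. Hence, uniformly on $\mathcal D_k$,
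$$\Big|\frac{\hat G}{\max\{\hat C,1/k\}}-\frac GC\Big|\le k^2\zeta+k^4\zeta\le2k^4\zeta.$$
Fix $0<r<\rho$. For large $k$, Lemma 3 gives $G(\hat D)/C(\hat D)\ge r-1/k-4k^4\zeta$. Since $1/k\le C\le k$,
$$\mathbb E\,G(\hat D)\ge r_k\,\mathbb E\,C(\hat D),\qquad r_k=r-1/k-4k^62^{-k}\to r.$$

The log-gains of the epochs are iid and bounded by $k32^k$. Their mean is at least $32^kr_k\,\mathbb E\,C(\hat D)$, which is positive for large $k$. An epoch uses on average at most
$$k16^k+32^k\,\mathbb E\,C(\hat D)\le32^k(1+k^22^{-k})\,\mathbb E\,C(\hat D)$$
rollouts. So the verifier accepts almost surely. Wald's identity, applied to the gains and to the costs, yields
$$\mathbb E_pT\le(\ell+k32^k)(1+k^22^{-k})/r_k.$$
As $\delta\to0$, we have $k\to\infty$ and $k32^k=o(\ell)$. Thus $\limsup\mathbb E_pT/\ell\le1/r$. Letting $r\uparrow\rho$ and using (i) proves (ii). □

## C Closed Forms and the Ladder Verifier

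### C.1 The Local Constant

We use the Sparre Andersen identity (Feller, 1971, §XII.7). For a random walk $S_n$ with iid steps, $\tau=\min\{n\ge1:S_n\ge0\}$, and $0\le z<1$,
$$1-\mathbb E[z^\tau;\tau<\infty]=\exp\Big(-\sum_{n\ge1}\frac{z^n}n\Pr\{S_n\ge0\}\Big).$$
Let $z\uparrow1$, either directly or after dividing by $1-z$. For the walk $\sum_i(Y_i-\kappa)$, this gives
$$P_q(\tau_\kappa=\infty)=e^{-\sum_nP_q(\bar Y_n\ge\kappa)/n},\qquad\mathbb E_p\tau_\kappa=e^{\sum_nP_p(\bar Y_n<\kappa)/n}.\tag{10}$$

**Lemma 4.** *Let $0<q<p\le1$ be numbers. Put $L=L(p,q)$, $\tau^\circ=\tau_{\kappa(p,q)}$, and $R(\tau)=P_q(\tau=\infty)/\mathbb E_p\tau$.*

*(a) $R(\tau^\circ)=L$, and $R(\tau_\kappa)\to L$ as $\kappa\to\kappa(p,q)$ within $(q,1]$.*

*(b) $L\ge\sqrt{q/p}\,\mathrm{kl}(p,q)$ and $L\ge(p-q)^2/2$.*

*(c) $W_\infty(r;p,q)\le r/L$.*

*(d) $W_\infty(r;p,q)/r\to1/L$ as $r\to0$.*

*Proof.* (a) At $\kappa=\kappa(p,q)$, the event $\bar Y_n\ge\kappa$ is the event $P_p(\omega)\ge P_q(\omega)$. So $P_q(\bar Y_n\ge\kappa)+P_p(\bar Y_n<\kappa)$ equals the inner sum in (4), and (10) gives $R(\tau^\circ)=L$. For fixed $n$, a small change in $\kappa$ affects only strings with $P_p(\omega)=P_q(\omega)$, which leaves this term unchanged. For $p<1$, we have $q<\kappa(p,q)<p$, so Hoeffding's inequality bounds the terms by a geometric sequence for all nearby $\kappa$. The same holds for $p=1$, where the $P_p$ terms vanish. Dominated convergence finishes the argument.

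(b) Let $S$ be the log-likelihood ratio of $p$ to $q$ at time $\tau^\circ$. Then $0\le S\le\log(p/q)$. Wald's identity gives $\mathbb E_pS=\mathrm{kl}(p,q)\,\mathbb E_p\tau^\circ$, and a change of measure gives $P_q(\tau^\circ=\infty)=\mathbb E_p[1-e^{-S}]$. The first bound follows from $1-e^{-S}\ge Se^{-S/2}$.

For the second, the inner sum in (4) is at most $B^n$, where $B=\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}$. So $L\ge1-B\ge(p-q)^2/2$.

(c) Let $I_\infty(p,\nu)\le r$, $w=\nu([0,q])$, and $s=P_q(\tau^\circ=\infty)$. Monotonicity gives $P_\nu(\tau^\circ\le n)\le1-ws$, whereas $P_p(\tau^\circ\le n)\to1$. Apply data processing to the rule $\tau^\circ\wedge n$ and let $n\to\infty$. This gives $r\,\mathbb E_p\tau^\circ\ge-\log(1-ws)\ge ws$, so $w\le r/L$.

(d) We bound $I_\infty(p,\nu_w)$ for $\nu_w=(1-w)\mathsf D_p+w\mathsf D_q$. For $\tau\in\mathcal R_\infty$, let $y=P_q(\omega)/P_p(\omega)\in(0,\infty]$ at its record. For $c\ge1$ and $w\le1/2$,
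$$K_\tau(p,\nu_w)\le-\mathbb E_p\log\big(1+w(y\wedge c-1)\big)\le w\,\mathbb E_p[1-y\wedge c]+w^2c^2\le wP_q(y>c)+w^2c^2.$$
Thus $I_\infty(p,\nu_w)\le wv_c+w^2c^2$, where $v_c=\sup_{\tau\in\mathcal R_\infty}P_q(y>c)/\mathbb E_p\tau$. In view of (c), it suffices to prove $\lim_{c\to\infty}v_c\le L$.

If $p=1$, let $n$ be the length of the all-success record. Then $P_q(y>c)=1-q^n\le n(1-q)$ and $L=1-q$, which proves the claim. Assume from now on that $p<1$.

Deterministic rules $\tau\ge1$, now possibly unbounded, are points of the compact space of stop-or-continue decisions on nonempty strings. The functions $R_n(\tau)=P_q(\tau>n)/\mathbb E_p[\tau\wedge n]$ are continuous and decrease to $R$. So $R$ is upper semicontinuous and attains a maximum $v\ge L$.

Choose rules within $1/c$ of the supremum $v_c$, and pass to a subsequence that converges to a rule $\tau$ as $c\to\infty$. For fixed $n$ and large $c$, the event $y>c$ requires more than $n$ labels. Hence $\lim v_c\le R_n(\tau)$ for every $n$, and so $\lim v_c\le v$.

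It remains to show that $v=L$. This is the classical optimality of a one-sided likelihood-ratio test, and we include an argument. Put $F(\tau)=P_q(\tau=\infty)-v\,\mathbb E_p\tau$. Then $F\le0$, with equality exactly at the maximizers of $R$. If a rule stops at $\omega$ and we let it continue by $\tau'$ instead, $F$ changes by
$$P_q(\omega)P_q(\tau'=\infty)-vP_p(\omega)\,\mathbb E_p\tau'.$$
Changes at distinct records add. The change is nonpositive if $P_q(\omega)\le P_p(\omega)$. So if $\tau$ is a maximizer, $\tau\wedge\tau^\circ$ is one too. The change is nonnegative if $P_q(\omega)>P_p(\omega)$ and $\tau'$ is a maximizer. So appending a maximizer at every record where $\tau<\tau^\circ$ also preserves maximality.

Alternating these two operations gives maximizers $\tau^j$ with $\tau^\circ\wedge j\le\tau^j\le\tau^\circ$. Therefore $v\le R_{j-1}(\tau^j)=R_{j-1}(\tau^\circ)\to L$. □

### C.2 Proof of Proposition 3

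Part (a) follows from (7) and Lemma 4(b,c).

By (8), $\rho_m>0$ if and only if $\Phi_m(0+)<\epsilon$. We have $W_m=1$ where $p\le q$ and $q>0$. By dominated convergence, it remains to find $W_m(0+;p,q)$ for $p>q>0$.

Let $m\ge2$ and $I_m(p,\nu)\le r$. By Pinsker's inequality, the laws of two labels under $P_p$ and $P_\nu$ are within $\sqrt r$ in total variation. The statistic $(Y_1-p)(Y_2-p)$ has a range of length at most one. Its mean is zero under $P_p$ and $\int(\theta-p)^2d\nu$ under $P_\nu$. So $W_m\le\sqrt r/(p-q)^2\to0$, which proves (b).

For $m=1$, Pinsker's inequality shows that $\nu$ has mean at least $p-\sqrt{r/2}$. Markov's inequality for $1-\theta$ then gives $W_1\le(1-p+\sqrt{r/2})/(1-q)$. The law on $\{q,1\}$ with mean $p$ has $I_1=0$ and puts mass $(1-p)/(1-q)$ at $q$. This proves (c). □

### C.3 Proof of Proposition 4

For a monotone rule, coupling through common uniforms shows that $P_\theta(\tau=\infty)$ and $\mathbb E_\theta\tau$ are nonincreasing in $\theta$.

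Suppose $V(p',q)>\epsilon$. Then the violating starts in $A$ have mass above $\epsilon'$. Each draw therefore leads to a run that never ends with probability at least $\sigma\epsilon'$. The verifier accepts with probability at most $(1-\sigma\epsilon')^N\le\delta$.

Under $p$, one draw costs $\sigma\int_A\mathbb E_{p(x)}\tau(x)/s(x)\,d\mu$ on average, which gives (5). If this is finite, all runs end almost surely. If $u\le p$, then $\mathbb E_p\tau\le\mathbb E_u\tau$, and Lemma 4(a) bounds the integrand by $1/L(u,q)$.

The lower bound in (6) follows from Theorem 2(i) and Proposition 3(a). For the upper bound, let $0<r<\rho[L]$, and take $u=p$ and $A=\{q>0,\ L>r\}$. On $A$, we have $s\ge L>r$. The definition of $\rho[L]$ gives
$$\mu(\{q>0\}\setminus A)+r\int_Ad\mu/L\le\epsilon.$$
Since $\mu\{q>0\}>\epsilon$, this forces $\mu(A)>0$. Hence $\epsilon'\ge r\int_Ad\mu/L>0$, and (5) is at most $\ell/r$. Let $r\uparrow\rho[L]$. □

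### C.4 Proof of Theorem 3

By Lemma 4(b), $1\le J\le2/\gamma^2$. Lemma 4(c,d) and dominated convergence give $\Phi_\infty(r)/r\to J$ as $r\to0$. So $\rho_\infty=(1+o(1))\epsilon/J$, and Theorem 2(i) gives $T^*\ge(1-o(1))J\ell/\epsilon$. Proposition 4 with $A=\mathcal X$ and $u=p$ gives $T^*\le J\ell/\epsilon$.

**Learning the prediction.** Take one rollout at each of $n=\lceil\epsilon^{-1/2}\rceil$ pilot starts. Let $\hat p$ be the mean label in each cell of $\mathcal P_k$, with $k=\lfloor\frac12\log_2n\rfloor$ and value zero in empty cells. Let $p_C$ be the $\mu$-average of $p$ on cell $C$, and $\hat\mu$ the empirical distribution of the starts. Then
$$\sum_C\mu(C)|\hat p_C-p_C|\le\sum_C|\mu(C)-\hat\mu(C)|+\sum_C|\hat\mu(C)\hat p_C-\mu(C)p_C|.$$
Each sum on the right has mean at most $\sqrt{2^k/n}$. The cell averages converge to $p$ in $L^1(\mu)$ by martingale convergence. So $u=\max\{\hat p,q+\gamma\}$ satisfies $\mathbb E\int|u-p|\,d\mu\to0$.

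**Guarding against a wrong prediction.** Write $\kappa(x)=\kappa(u(x),q(x))$. The function $\kappa(u,q)-q$ is continuous and positive on the compact set $\{\gamma\le q\le u-\gamma,\ u\le1\}$. It is therefore at least some $c_\gamma>0$ there. By (10) and Hoeffding's inequality,
$$P_q(\tau_\kappa=\infty)\ge s_0:=1-e^{-2c_\gamma^2}.$$

Define $b>0$ by $e^{-4\gamma b}=s_0\eta/(1+\eta)$. Let $\tau'$ be the first $j$ with $\sum_{i\le j}(Y_i-q-\gamma/2)\ge b$. By Hoeffding's lemma, the exponential of $4\gamma$ times this sum is a supermartingale under $P_q$. So $P_q(\tau'<\infty)\le e^{-4\gamma b}$. For $p\ge q+\gamma$, Wald's identity gives $\mathbb E_p\tau'\le2(b+1)/\gamma$.

Run the ladder verifier with $A=\mathcal X$, the monotone rule $\tau=\tau_\kappa\wedge\tau'$, and $s=P_q(\tau_\kappa=\infty)/(1+\eta)$. The choice of $b$ ensures $s\le P_q(\tau=\infty)$, so the verifier is sound for every pilot outcome. The integrand in (5) is at most
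$$(1+\eta)\min\Big\{\frac1{R(\tau_\kappa)},\ \frac{2(b+1)}{\gamma s_0}\Big\}.$$
This is bounded by a constant that does not depend on $\epsilon$. By Lemma 4(a), $1/R(\tau_\kappa)\to1/L$ in probability, jointly over the pilot and $x\sim\mu$. The expected integral is therefore at most $(1+\eta)J+o(1)$. The pilot costs $o(1/\epsilon)$ rollouts, which completes the proof. □

## D Proof of Proposition 5

(a) Where $p=1$, the constraint $I_1(1,\nu)\le r$ says that $\nu$ has mean at least $e^{-r}$. So $\nu([0,1/2])\le2r$. Hence $\Phi_1(r)\le\epsilon-\xi+2r$ and $\rho_1\ge\xi/2$.

Compare $p$ with the invalid instance $p'(x)=\mathbf 1\{x\ge\epsilon_1\}$, where $\epsilon<\epsilon_1<1$. For a state-blind verifier, the first label of a new start is zero with probability $\epsilon-\xi$ under $p$ and $\epsilon_1$ under $p'$. Later labels repeat the first. The chain rule and data processing, with truncation as in Step 3 of Appendix B.2, give
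$$\mathrm{kl}(\alpha,\delta)\le\mathrm{kl}(\epsilon-\xi,\epsilon_1)\,\mathbb E_pT.$$
Let $\epsilon_1\downarrow\epsilon$ and use $\mathrm{kl}(\epsilon-\xi,\epsilon)\le\xi^2/(\epsilon(1-\epsilon))$.

(b) Let $\nu$ be uniform on distinct points $\theta_0,\dots,\theta_m\in[3/4,1]$, with Lagrange basis polynomials $l_0,\dots,l_m$. For small $w>0$,
$$\nu'=\nu+w\Big(\mathsf D_0-\sum_jl_j(0)\,\mathsf D_{\theta_j}\Big)$$
is a probability law with the same first $m$ moments as $\nu$. Let $p$ and $p'$ be the quantile functions of $\nu$ and $\nu'$. The first $m$ labels at a random start have the same law under both. A state-blind verifier with cap $m$ therefore accepts them with the same probability. For $\epsilon<w$, that probability is at most $\delta$, because $V(p',q)=w$. Since $p>q$ everywhere, Proposition 3(b) gives $\rho_2>0$. □
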